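# How Often Is a Randomly Projected Simplex Nearly Cyclic?

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be the convex hull of $n$ independent Gaussian points in $\mathbb R^d$, with $d=\lfloor\delta n\rfloor$ and $\delta\in(0,1)$ fixed. Combinatorially, $P$ is a random projection of the regular simplex. Donoho and Tanner showed that $P$ is typically $\rho d$-neighborly for $\rho<\rho_N(\delta)$, well short of the proportion $1/2$ reached by cyclic polytopes. We estimate the chance that $P$ closes this gap.

Call the points *$m$-cyclic* if they can be ordered so that every affine dependence changes sign at least $d+1-m$ times. Then $P$ has every face of the cyclic polytope of dimension $d-m$. With $\lambda=n/(m+1)$, we show that this event has probability between $\exp(-Cn^2\lambda\log 2\lambda)$ and $\exp(Cn^2-cn^2\lambda)$. For even $d$, the chance that $P$ is a cyclic polytope with $n$ vertices is $\exp(-\Theta(n^3))$. The same dependence on $\lambda$, again up to a logarithm, governs the best possible conditioning of an $m$-cyclic configuration.

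For neighborliness alone our bounds do not match, but they separate two regimes. For every $\rho<1/2$, $P$ is $\lfloor\rho d\rfloor$-neighborly with probability at least $\exp(-C_\rho n^2)$. It is $\lfloor d/2\rfloor$-neighborly with probability at most $\exp(-cn^2\log n)$.

**Key Words and Phrases:** Cyclic Polytopes. Neighborly Polytopes. Gaussian Polytopes. Large Deviations. Sign Variation. Gale Diagrams. Logarithmic Energy.

## 1 Introduction

Let $A$ be a $d\times n$ matrix with independent standard Gaussian entries, let $T$ be the standard simplex in $\mathbb R^n$, and put $P=AT$. The vertices of $P$ are among the columns of $A$. Their affine properties have the same law as under a uniformly random orthoprojection of $T$ [5].

Gale [13] suggested that neighborliness should be common in high dimensions. Vershik and Sporyshev [21] confirmed a weak form of this in proportional dimension. Donoho and Tanner [12] then showed that $P$ is $\lfloor\rho d\rfloor$-neighborly with high probability whenever $\rho<\rho_N(\delta)$. For example, $\rho_N(1/2)\approx .133$.

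The polytopes behind Gale's suggestion, the cyclic polytopes, are $\lfloor d/2\rfloor$-neighborly. We ask how likely a Gaussian sample is to resemble one.

### 1.1 Earlier Work

- *Random polytopes.* The papers [12, 21] identify ranges in which neighborliness has probability tending to one. So do Schneider [20], for random Gale diagrams, and Leroux [16], for general distributions. In the plane our question is Sylvester's problem on convex position, whose asymptotics for uniform points were found by Bárány [4]. We know of no earlier estimate in proportional dimension.

- *Conditioning.* Real Vandermonde matrices, which give the usual cyclic polytopes, are exponentially ill-conditioned [6]. Bangachev, Bresler, Kogan and Polyanskiy [3] study the margin by which all $k$-subsets of a point set can be separated from the rest. They obtain an exponentially small margin in dimension $2k+1$ and larger margins in higher dimensions. Their upper bounds come from packing arguments, which do not become stronger by an unbounded factor as $d$ approaches $2k$.

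The two subjects are linked. A well-conditioned configuration has a large neighborhood of similar configurations, and therefore a large probability.

### 1.2 Nearly Cyclic Polytopes

An *affine dependence* of $a_1,\dots,a_n\in\mathbb R^d$ is a nonzero $z\in\mathbb R^n$ with $\sum z_ia_i=0$ and $\sum z_i=0$. Let $\operatorname{var}(z)$ count the sign changes of $z$, with zeros ignored. See [15] for the theory of sign variation in subspaces.

**Definition 1** *The sequence $a_1,\dots,a_n$ has* defect at most $m$ *if every affine dependence satisfies $\operatorname{var}(z)\ge d+1-m$. A point set is* $m$-cyclic *if some ordering of it has defect at most $m$.*

Points on the moment curve have defect $0$, and their convex hull is the cyclic polytope $C(n,d)$. For even $d$, a set of $n$ points is $0$-cyclic exactly when its convex hull is combinatorially equivalent to $C(n,d)$ [7, Section 9.4]. In general:

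- If the defect is at most $m\le d-2$, then every proper face of $C(n,d-m)$ is a face of $\operatorname{conv}(a_i)$.
- In particular, the points are $k$-neighborly whenever $2k\le d-m$. That is, every $k$ of them span a $(k-1)$-face.

To see this, recall that a proper subset $F$ spans a simplicial face exactly when no dependence is nonnegative off $F$. A face $F$ of $C(n,d-m)$ is the zero set of a nonzero polynomial $q$ of degree at most $d-m$ that is nonnegative on $\{1,\dots,n\}$. If $z\ge0$ off $F$, then $q(i)z_i\ge0$ for all $i$. Since $q$ cannot weakly alternate at $d-m+2$ points, $\operatorname{var}(z)\le d-m$, so $z$ is not a dependence.

### 1.3 Asymptotic Analysis

Throughout, $d=\lfloor\delta n\rfloor$ and $n$ is sufficiently large. The positive constants $c,C$ depend only on $\delta$ unless we say otherwise. For an integer $0\le m\le d-2$ we write
$$\lambda=\frac n{m+1}.$$

**Theorem 1 Main Result.** *For all $0\le m\le d-2$,*
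$$\exp(-Cn^2\lambda\log2\lambda)\ \le\ \operatorname{Prob}\{\text{the columns of }A\text{ are }m\text{-cyclic}\}\ \le\ \exp(Cn^2-cn^2\lambda).\tag{1.1}$$
*The probability is also at least $\exp(-Cn^3)$.*

So for $m\le cn$ the exponent is $n^3/(m+1)$, up to the factor $\log2\lambda$. It has exact order $n^3$ when $m$ is bounded, and exact order $n^2$ when $m$ is a small fixed fraction of $n$.

Most neighborly polytopes are not cyclic [19]. For the whole class we prove the following.

**Theorem 2 Neighborliness.** *Let $1\le k\le d/2$ and $m=d-2k$. The probability that the columns of $A$ are $k$-neighborly obeys both lower bounds of Theorem 1. If $m\le n^{1/2-\beta}$ for a fixed $\beta\in(0,1/2)$, this probability is at most $\exp(-cn^2\log n)$, where $c=c(\delta,\beta)>0$.*

Theorem 2 falls short of a complete answer. For $k=\lfloor d/2\rfloor$ it places the exponent between $n^2\log n$ and $n^3$. We expect $n^3$ to be correct, but have not proved it.

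### 1.4 Irregular Simplices

Donoho and Tanner observed that two natural variants of $T$ have the same thresholds as $T$. With enough distortion the situation changes, and Theorem 1 tells us how much distortion is needed.

Let $K_m$ be the infimum of $\|M\|\,\|M^{-1}\|$ over invertible $n\times n$ matrices $M$ with the following property: the vertices of $MT$, projected at random to $\mathbb R^d$, have defect at most $m$ with probability at least $1/2$. Also put
$$\eta_m=\max_\Pi\ \min\Big\{\|\Pi z\|:\ \|z\|=1,\ \sum z_i=0,\ \operatorname{var}(z)\le d-m\Big\},$$
where $\Pi$ ranges over all $d\times n$ matrices with orthonormal rows. Norms are Euclidean or operator norms.

**Theorem 3** *For $0\le m\le d-2$, both $K_m$ and $1/\eta_m$ lie between $\exp(c\lambda-C)$ and $\exp(C\lambda\log2\lambda)$.*

Thus ill-conditioning is forced by the sign changes alone, whatever realization is chosen. Bounded conditioning is possible exactly when $m$ is of order $n$.

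### 1.5 Applications

#### 1.5.1 Gaussian Point Clouds

**Corollary 1.1** *Fix $\rho\in(0,1)$ and let $k=\lfloor\rho d\rfloor$. There is $C=C(\delta,\rho)$ such that:*

- *if $\rho<1/2$, then $P$ is $k$-neighborly with $n$ vertices with probability at least $e^{-Cn^2}$;*
- *if $\rho<1/(2-\delta)$, then with probability at least $e^{-Cn^2}$, a fraction $1-o(1)$ of all $k$-subsets span faces of $P$.*

*For $\rho$ above the respective bound, no configuration of $n$ points in general position in $\mathbb R^d$ has the property.*

#### 1.5.2 Sparse Nonnegative Solutions

**Corollary 1.2** *For $0\le m\le d-2$ there is a $d\times n$ matrix $\Pi$ with orthonormal rows such that*
$$\|x'-x\|\le\exp(C\lambda\log2\lambda)\,\|\Pi x'-\Pi x\|$$
*whenever $x,x'\in T$ and $x$ has at most $(d-m)/2$ nonzeros.*

The converse in Theorem 3 concerns all zero-sum vectors with at most $d-m$ sign changes. It does not show that Corollary 1.2 is optimal.

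### 1.6 Contents

Section 2 reduces Theorem 1 to three lemmas, and Section 3 proves them. Section 4 proves Theorem 2. Section 5 proves Theorem 3 and the corollaries.

## 2 Random Projections of Simplices

### 2.1 Small Gale Diagrams

For $S\subset\{1,\dots,n\}$ with $s=|S|=d+1+j$, let $V_S$ be the space of vectors supported on $S$ with sum zero. Put $Z_S=V_S\cap\ker A$. For points in general position, $Z_S$ has dimension $j$.

Write a basis of a $j$-plane in $V_S$ as the columns of a matrix. The rows $v_p\in\mathbb R^j$, $p\in S$, form a *Gale diagram* of the plane. The *measure* of a set of $j$-planes in $V_S$ will mean its uniform probability.

A uniformly random plane has the Gale diagram $v_p=\xi_p-\bar\xi$, where the $\xi_p$ are independent standard Gaussian vectors with average $\bar\xi$. On a proper subset of $S$, each coordinate of this family has covariance at most the identity, with determinant at least $1/s$. Hence:

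$$\text{any proper subfamily of }(v_p)\text{ has density at most }s^{j/2}\text{ times the standard Gaussian density.}\tag{2.1}$$

### 2.2 The Upper Bound

Put $\gamma=(1-\delta)/2$. The first lemma is deterministic. It says that a nearly cyclic configuration contains $d+3$ points in a very unusual position, even after many points have been removed.

**Lemma 2.1** *Suppose $\lambda\ge\lambda_0(\delta)$. For each $S$ of size $d+3$ there is a set $R_S$ of $2$-planes in $V_S$, of measure at most $e^{-c\lambda n}$, with the following property. If $n$ points in general position have defect at most $m$, then for every $J$ with $|J|\le\gamma n$ there is an $S$ disjoint from $J$ with $Z_S\in R_S$.*

The second lemma multiplies the exponent by $n$.

**Lemma 2.2** *Fix $j\ge2$. For each $S$ of size $d+1+j$, let $R_S$ be a set of $j$-planes in $V_S$ of measure at most $e^{-bn}$. Consider the event that for every $J$ with $|J|\le\gamma n$ there is an $S$ disjoint from $J$ with $Z_S\in R_S$. Its probability is at most $\exp(Cn^2-cbn^2)$, where $c,C$ depend on $\delta$ and $j$.*

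Combine the two lemmas and sum over the $n!$ orderings. This gives the upper bound in (1.1) for $\lambda\ge\lambda_0$. For $\lambda<\lambda_0$ the bound is trivial once $C$ is large.

### 2.3 The Lower Bound

**Lemma 2.3** *There is an $n\times n$ matrix $M$ with $\|M\|\le1$ and $\|M^{-1}\|\le\exp(C\lambda\log2\lambda)$ for which the following holds with probability at least $1/2$. We have $\|A\|\le3\sqrt n$, and*
$$\|AMz\|\ge c\lambda^{-2}\sqrt n\,\|Mz\|\quad\text{whenever }\sum z_i=0\text{ and }\operatorname{var}(z)\le d-m.$$

For any invertible $M$ with $\|M\|\le1$, the density of $AM$ is at most $|\det M|^{-d}$ times that of $A$. So for every event $E$,
$$\operatorname{Prob}\{A\in E\}\ \ge\ \|M^{-1}\|^{-dn}\operatorname{Prob}\{AM\in E\}.\tag{2.2}$$
On the event in Lemma 2.3, the columns of $AM$ have defect at most $m$. The lower bound in (1.1) follows.

For the bound $\exp(-Cn^3)$, take an orthonormal basis of the polynomials of degree at most $d$ on $\{1,\dots,n\}$, starting with the constant. Use it as the rows of a $(d+1)\times n$ matrix. All maximal minors of this matrix have one sign.

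For any $d+1$ of the nodes, the Lagrange polynomials are bounded on $\{1,\dots,n\}$ by
$$\frac{n^d}{\lfloor d/2\rfloor!\,\lceil d/2\rceil!}\le e^{Cn}.$$
So every maximal square submatrix has least singular value at least $e^{-Cn}$. Changing the entries of the last $d$ rows by at most $e^{-C'n}$ therefore preserves the signs of all maximal minors.

By Cramer's rule, every dependence of minimal support then alternates on $d+2$ points. Every dependence agrees in sign with a minimal one on the support of the latter, so the defect is $0$. The matrix $A$ falls in this cube with probability at least $\exp(-Cn^3)$. This proves Theorem 1, given the lemmas.

## 3 Justifying the Lemmas

Sections 3.1–3.3 prove Lemma 2.1. Small defect makes each planar Gale diagram a curve that covers a circle at most $m+1$ times. This forces the average logarithmic volume of a simplex to be strongly concave as a function of how its vertices are distributed, unless some diagram is degenerate. Strong concavity produces large slopes, which again mean a degenerate diagram.

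The use of a map of bounded degree was suggested by the Yang–Yau inequality [22].

### 3.1 Energy of a Planar Gale Diagram

Let $s=d+3$, and put
$$N=1000(m+1),\qquad \ell=\lfloor(1-\gamma)n/N\rfloor,\qquad \bar t=s/N.$$
Then $\ell$ is comparable to $\lambda$, and $\bar t/\ell\to2\delta/(1+\delta)\in(0,1)$ as $\lambda\to\infty$. For $\lambda\ge\lambda_0$ we can therefore fix an integer $h\ge\max(2,c\ell)$ with
$$h\le\bar t-2h,\qquad \bar t+2h\le\ell.$$

Take $S$ of size $s$, divided into $N$ consecutive groups with sizes between $h$ and $\ell$. Fix a Gale diagram $(v_p)$ of $Z_S$. By general position, its vectors are pairwise independent. View them as complex numbers and set
$$\zeta_p=\tfrac12(v_p/|v_p|)^2.$$
The $\zeta_p$ lie on a circle of diameter $1$, and
$$|\det(v_p,v_q)|=|v_p|\,|v_q|\,|\zeta_p-\zeta_q|.\tag{3.1}$$
Distances and diameters of groups will refer to the points $\zeta_p$. Call two groups $U,U'$ *separated* if
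$$\operatorname{dist}(U,U')\ge2\min(\operatorname{diam}U,\operatorname{diam}U').$$

**Lemma 3.1** *If the defect is at most $m$, the proportion of pairs of groups that are not separated is at most $24(m+1)/(N-1)<1/40$.*

*Proof.* For generic $x\in\mathbb R^2$, the vector $(\langle v_p,x\rangle)_{p\in S}$ is a dependence with no zeros on $S$. Among its $d+2$ consecutive pairs of entries, at most $m+1$ have equal signs.

Negate every second $v_p$ and join consecutive vectors by segments. A generic line through the origin crosses at most $m+1$ of these segments. Under $v\mapsto\frac12(v/|v|)^2$, the segments within a group $U$ map onto a connected set $\Gamma_U$ containing its points $\zeta_p$. Almost every point of the circle lies in at most $m+1$ of the sets $\Gamma_U$.

Fix $U$, of diameter $D$, and $p\in U$. Suppose $U'$ has diameter at least $D$ and is not separated from $U$. Then $\Gamma_{U'}$ has length at least $D$, and it meets the arc of points within distance $3D$ of $\zeta_p$. That arc has length at most $3\pi D$.

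Extend the arc by $D$ at both ends. The result has length less than $12D$, and $\Gamma_{U'}$ covers length at least $D$ of it. So there are at most $12(m+1)$ such groups $U'$, and at most $12(m+1)N$ unseparated pairs in all. ∎

Let $f(U,U')$ be the mean of $\log|\det(v_p,v_q)|$ over $p\in U$ and $q\in U'$ with $p\ne q$. For distinct groups, define the *slope* and the *energy* by
$$g=f(U,U)-f(U',U'),\qquad e=2f(U,U')-f(U,U)-f(U',U').$$
Neither depends on the basis of $Z_S$.

For $p\in U\cup U'$, let $r_p$ be one tenth of the distance from $\zeta_p$ to the nearest other point of $U\cup U'$. Put
$$H=\sum_{p\in U\cup U'}\Big(\big|\log|v_p|\big|+\log\frac1{r_p}\Big).$$
This quantity does depend on the basis.

**Lemma 3.2** *In every basis, $|g|\le2H/h$ and $e\ge\frac25\,\mathbf 1\{U,U'\text{ separated}\}-H/h^2$.*

*Proof.* Put $L_{pq}=-\log|\zeta_p-\zeta_q|$, so that $0\le L_{pq}\le\log(1/r_p)$. The bound on $g$ follows from (3.1).

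Let $\sigma_p=1/|U|$ on $U$ and $\sigma_p=-1/|U'|$ on $U'$. The lengths $|v_p|$ cancel in $e$. Since $L_{pq}\ge0$, we get
$$e\ge\sum_{p\ne q}\sigma_p\sigma_qL_{pq}.$$

Following Onsager [18], spread the charge $\sigma_p$ uniformly over the circle of radius $r_p$ about $\zeta_p$. Call the resulting signed measure $\nu$. The corresponding discs are disjoint, so the logarithmic energy of $\nu$ is
$$I(\nu)=\sum_{p\ne q}\sigma_p\sigma_qL_{pq}+\sum_p\sigma_p^2\log\frac1{r_p}.$$
Hence $e\ge I(\nu)-H/h^2$.

Since $\nu$ has total mass zero, $I(\nu)$ is $1/2\pi$ times the Dirichlet integral of its potential. So $I(\nu)\ge0$. Moreover, for every compactly supported Lipschitz $\psi$,
$$\Big(\int\psi\,d\nu\Big)^2\le\frac{I(\nu)}{2\pi}\int|\nabla\psi|^2.$$

Suppose the groups are separated, with $D=\operatorname{diam}U\le\operatorname{diam}U'$, and fix $p\in U$. The charge of $U$ lies within $1.1D$ of $\zeta_p$. The charge of $U'$ lies at distance at least $1.8D$. Let $\psi$ equal $1$ inside the first radius, equal $0$ outside the second, and be harmonic between them. This gives $I(\nu)\ge\log(18/11)>2/5$. ∎

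### 3.2 From Energy to Degeneracy

Given $J$ with $|J|\le\gamma n$, choose $N$ consecutive blocks of $\ell$ indices each from the complement of $J$. Let $\mathcal T$ be the set of integer vectors $t=(t_1,\dots,t_N)$ with
$$\sum t_i=s,\qquad |t_i-\bar t|\le2h.$$
A set $S$ has *type* $t$ if it consists of $t_i$ indices from block $i$, for each $i$. These indices form its $i$-th group.

Fix any basis of $Z_S$ for each such $S$. Write $\langle\cdot\rangle$ for the average over a uniform $t\in\mathcal T$, a uniform $S$ of type $t$, and a uniform ordered pair of distinct blocks $i,i'$.

**Lemma 3.3** *If the defect is at most $m$, then $\langle H\rangle\ge h^2/100$.*

*Proof.* For a vector $t$ with sum $d+1$, let $\varphi(t)$ be the mean logarithmic volume of the simplices whose vertex set has type $t$.

Maximal minors of a matrix are proportional to the complementary minors of a basis of its kernel. So $|\det(v_p,v_q)|$ is the volume of the simplex on $S\setminus\{p,q\}$, times a factor independent of $p$ and $q$. Also, removing uniformly chosen elements from prescribed groups of a uniform set of given type leaves a uniform set of the resulting type.

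Fix $i\ne i'$, and let $u,u'$ be the corresponding coordinate vectors in $\mathbb R^N$. The averages of $g$ and $e$ over sets of type $t$ are then
$$\bar g(t)=\varphi(t-2u)-\varphi(t-2u'),$$
$$\bar e(t)=2\varphi(t-u-u')-\varphi(t-2u)-\varphi(t-2u').$$
With $w=u-u'$, substitution shows that $\bar g(t+w)-\bar g(t)=\bar e(t)+\bar e(t+w)$. Therefore
$$\bar g(t+hw)-\bar g(t)=\sum_{x=0}^{h-1}\big[\bar e(t+xw)+\bar e(t+(x+1)w)\big],\tag{3.2}$$
provided $t$ and $t+hw$ both lie in $\mathcal T$. Call such a triple $(t,i,i')$ *admissible*.

For each $t\in\mathcal T$, Markov's inequality shows that at least $N/3$ coordinates are at most $\bar t+h$, and at least $N/3$ are at least $\bar t-h$. So at least one tenth of all triples are admissible.

By Lemma 3.2, $e\ge\frac25-Y$, where
$$Y=\tfrac25\,\mathbf 1\{\text{not separated}\}+H/h^2\ \ge 0.$$
Lemma 3.1 gives $\langle Y\rangle\le\frac1{100}+\langle H\rangle/h^2$.

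Now sum (3.2) over the admissible triples and divide by the number of all triples. For fixed $i,i',x$, the map $t\mapsto t+xw$ is injective and takes admissible $t$ into $\mathcal T$. We obtain
$$2\langle|g|\rangle\ \ge\ 2h\Big(\frac1{25}-\langle Y\rangle\Big).$$
Since $|g|\le2H/h$, this says
$$\frac{2\langle H\rangle}h\ \ge\ \frac{3h}{100}-\frac{\langle H\rangle}h,$$
which is the claim. ∎

### 3.3 Degenerate Diagrams Are Rare

For a diagram with a division into $N$ groups, let $\Psi$ be $N/2$ times the mean of $H$ over pairs of groups. Let $R_S$ consist of the planes, with pairwise independent Gale vectors, for which some division of $S$ as in Section 3.1 satisfies
$$\Psi\ge Nh^2/200\quad\text{in every basis.}$$

Lemma 3.3 holds for every choice of bases. So some $S$ disjoint from $J$ has $Z_S\in R_S$. Note that $Nh^2/200\ge cn\ell$.

It remains to bound the measure of $R_S$. First let the $v_p$ be independent standard Gaussian vectors. We claim that
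$$\mathbb E\,e^{H/4}\le(C\ell)^{2\ell}.\tag{3.3}$$
Lengths and directions are independent, and the lengths contribute at most $C^{2\ell}$.

For the directions, join each point of $U\cup U'$ to its nearest neighbor. Almost surely this gives a forest, in which each edge is chosen at most twice. So
$$\prod_p r_p^{-1/4}\le C^{2\ell}\prod_{pq\text{ an edge}}|\zeta_p-\zeta_q|^{-1/2}.$$
There are at most $(2\ell)^{2\ell}$ forests. For each one, integrating out leaves bounds the expectation of the product by $C^{2\ell}$. This proves (3.3).

Now take the Gale diagram $v_p=\xi_p-\bar\xi$ of a uniform plane. The quantity $\Psi$ is an average, over perfect matchings of the groups, of the sum of $H$ over matched pairs. By convexity, it suffices to bound the exponential moment for one matching.

Split the matched pairs into two nonempty families. Apply Cauchy–Schwarz, and then (2.1) and (3.3) to each family. This gives $\mathbb E\,e^{\Psi/8}\le(C\ell)^n$.

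There are at most $2^n$ divisions of $S$. So $R_S$ has measure at most $(2C\ell)^ne^{-cn\ell/8}$, which is at most $e^{-c'\lambda n}$ once $\lambda_0$ is large. Lemma 2.1 is proved. ∎

### 3.4 Proof of Lemma 2.2

For $j$-planes $Z_1,\dots,Z_r$, let $[Z_1,\dots,Z_r]$ be the volume spanned by the union of their orthonormal bases.

**Lemma 3.4** *Let $j\ge2$ and $jr\le n$, and let $S_1,\dots,S_r$ have size $d+1+j$. On the set where the bracket is positive, the law of $(Z_{S_1},\dots,Z_{S_r})$ has density at most*
$$(2en/d)^{djr/2}\,[Z_1,\dots,Z_r]^{-d}$$
*with respect to the product of the uniform measures.*

*Proof.* Choose orthonormal coordinates in each $V_{S_i}$. Almost every $j$-plane there is the column span of a unique matrix $Y_i=\binom{I_j}{W_i}$, with $W_i$ of size $d\times j$. Regard the columns as vectors in $\mathbb R^n$, and put $Y=(Y_1,\dots,Y_r)$.

The planes $Z_{S_i}$ correspond to the zero of the Gaussian field $(W_i)\mapsto AY$, which is almost surely unique and nondegenerate. The Jacobian of this field has absolute value $\prod_i|\det A_i'|^j$. Here $A_i'$ consists of the last $d$ columns of the restriction $A_i$ of $A$ to $V_{S_i}$.

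Where $Y$ has full column rank, the Kac–Rice formula [2, Theorem 6.2] gives the density of this zero as
$$(2\pi)^{-djr/2}\det(Y^TY)^{-d/2}\ \mathbb E\Big[\prod_i|\det A_i'|^j\ \Big|\ AY=0\Big].$$
When $AY=0$ we have $\det(A_iA_i^T)=(\det A_i')^2\det(Y_i^TY_i)$. We also have
$$\det(Y^TY)=[Z_1,\dots,Z_r]^2\prod_i\det(Y_i^TY_i).$$

The case $r=1$ of the formula is the density of the uniform measure. Dividing by the product of these densities leaves
$$[Z_1,\dots,Z_r]^{-d}\ \frac{\mathbb E\big[\prod_i\det(A_iA_i^T)^{j/2}\mid AY=0\big]}{(\mathbb E|\det G|^j)^r},$$
where $G$ is a $d\times d$ standard Gaussian matrix.

For the numerator, use $\det(A_iA_i^T)\le(\|A\|_F^2/d)^d$. Conditionally, $\|A\|_F^2$ is chi-squared with at most $dn$ degrees of freedom. Since $\mathbb E(\chi^2_\nu)^a\le(\nu+2a)^a$, the numerator is at most $(2n)^{djr/2}$.

For the denominator, $\mathbb E|\det G|^j\ge(d!)^{j/2}\ge(d/e)^{dj/2}$. ∎

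We also use the following consequence of the dual-set sparsification lemma of Boutsidis, Drineas and Magdon-Ismail [9]. If $Z\subset\mathbb R^n$ has dimension $q<u\le n$, then there is a set $J$ of at most $u$ coordinates such that
$$\|y_J\|\ge\frac{1-\sqrt{q/u}}{1+\sqrt{n/u}}\,\|y\|\qquad(y\in Z).\tag{3.4}$$

Take $u=\lfloor\gamma n\rfloor$ and $r=\lfloor u/4j\rfloor$. For $q\le jr$, the factor in (3.4) is at least some $a=a(\delta)>0$.

Suppose the event in Lemma 2.2 occurs. We choose $S_1,\dots,S_r$ in turn. At each step, apply (3.4) to the span $Z$ of the planes already chosen. Then take $S_i$ disjoint from the resulting $J$, with $Z_{S_i}\in R_{S_i}$.

A unit vector vanishing on $J$ has distance at least $a$ from $Z$. Hence $[Z_{S_1},\dots,Z_{S_r}]\ge a^{jr}$.

There are at most $2^{nr}$ sequences $(S_i)$. By Lemma 3.4, the event has probability at most
$$2^{nr}(2en/d)^{djr/2}a^{-djr}e^{-bnr}\le\exp(Cn^2-cbn^2).\qquad∎$$

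### 3.5 Proof of Lemma 2.3

We place the vertices of a simplex on short arcs of moment curves in orthogonal subspaces. Shrinking a domain before projecting is a device used for $k$-regular maps in [10]. Random embeddings of unions of subspaces are standard [8].

Put
$$N=\lfloor m/2\rfloor+1,\qquad B=\lceil n/N\rceil\le3\lambda,\qquad \tau=\frac1{200B^3}.$$
Divide $\{1,\dots,n\}$ into $N$ consecutive blocks of size at most $B$. In a block of size $B'$, use the nodes $x_i=\tau i/B$. Send the restriction of $z$ to that block to its moments
$$\mu_j=\frac1{2\sqrt B}\sum_{i=1}^{B'}z_ix_i^j,\qquad0\le j<B'.$$
This defines a block-diagonal matrix $M$. Each block has Frobenius norm at most $1$, so $\|M\|\le1$. Lagrange interpolation gives
$$\|M^{-1}\|\le4B(B/\tau)^B\le\exp(C\lambda\log2\lambda).$$

*Few sign changes leave few large moments.* Suppose $z$ is nonzero on a block and has $k-1$ sign changes there. There is a monic polynomial $q$ of degree $k-1$, with roots in $(0,\tau)$ away from the nodes, such that the nonzero numbers $z_iq(x_i)$ all have one sign.

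For $k\le j<B'$, let $y\in[0,\tau]$ be the mean of the nodes with weights $|z_iq(x_i)|x_i^{j-k}$. Then
$$\sum_iz_i\,x_i^{j-k}(x_i-y)q(x_i)=0.$$
Expanding the polynomial gives
$$|\mu_j|\le\sum_{l=1}^k\binom kl\tau^l|\mu_{j-l}|.$$
By Young's convolution inequality,
$$\|(\mu_j)_{j\ge k}\|\le\big((1+\tau)^k-1\big)\|\mu\|\le\frac{\|\mu\|}{100B^2}.\tag{3.5}$$
On a block where $z$ vanishes, put $k=0$.

Now let $z\ne0$ satisfy $\sum z_i=0$ and $\operatorname{var}(z)\le d-m$. The values of $k$ over all blocks sum to at most $d-m+N$, and the zeroth moments sum to zero. Keep only the first $k$ moments in each block. The truncated vector lies in a subspace of dimension at most
$$d-m+N-1\le d-N+1,$$
which depends only on the values of $k$. There are at most $(B+1)^N$ such subspaces. Enlarge each to dimension $d-N+1$.

*The projection is injective near each subspace.* The least singular value of a $d\times(d-N+1)$ Gaussian matrix is at most $x$ with probability at most $(ex\sqrt d/N)^N$. This is due to Chen and Dongarra [11]; see [14, Proposition A.3].

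Take $x=\sqrt n/(24B^2)$. The chance that $A$ has a singular value below $x$ on one of our subspaces is at most
$$\Big(\frac{e(B+1)}{24B}\Big)^N\le\frac14.$$
Also, $\|A\|\le3\sqrt n$ with probability at least $3/4$. When both estimates hold, (3.5) gives
$$\|AMz\|\ge\Big(\frac{0.99}{24B^2}-\frac3{100B^2}\Big)\sqrt n\,\|Mz\|\ge\frac{\sqrt n}{100B^2}\|Mz\|.\qquad∎$$

## 4 Neighborliness

We now prove Theorem 2. The lower bounds follow from Theorem 1 and Section 1.2.

For the upper bound we again use Lemma 2.2, with a different rare set. The estimate is of the kind used by Alexander [1] for the discrepancy of half-spaces.

Put $j=\lceil9/\beta\rceil+1$, $s=d+1+j$ and $\theta=n^{-\beta}$. In a $k$-neighborly configuration, every dependence has at least $k+1$ entries of each sign. So for every $S$ of size $s$, each Gale diagram of $Z_S$ obeys
$$\Big|\sum_{p\in S}\operatorname{sign}\langle v_p,x\rangle\Big|\le m+j\quad\text{for almost every }x\in\mathbb R^j.\tag{4.1}$$
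Let $R_S$ be the set of planes with this property.

Let $w_p=v_p/|v_p|$. Square (4.1) and average over a Gaussian $x$. This gives
$$\frac\pi2(m+j)^2\ \ge\ \sum_{p,q}\arcsin\langle w_p,w_q\rangle\ =\sum_{i\text{ odd}}\alpha_i\Big\|\sum_pw_p^{\otimes i}\Big\|^2,$$
where $\alpha_i\ge ci^{-3/2}$ are the Taylor coefficients of the arcsine.

Join $p$ and $q$ by an edge if $|\langle w_p,w_q\rangle|>1-\theta^2$. Let $X$ be the number of isolated vertices of this graph.

For $i\ge2\theta^{-2}\log n$, every off-diagonal term $\langle w_p,w_q\rangle^i$ involving an isolated vertex has size at most $n^{-2}$. The terms involving no isolated vertex have nonnegative sum. So the squared norm above is at least $X-1$. Summing over these $i$, we find
$$X\le1+C(m+j)^2\theta^{-1}\sqrt{\log n}=o(n).$$

A spanning forest of the graph has at least $(s-X)/2$ edges. Remove one leaf. What remains is a forest on a proper subset of $S$ with at least $s/3$ edges.

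For independent Gaussian vectors, a given forest with this many edges is present with probability at most $(C\theta^{j-1})^{s/3}$. There are at most $s^s$ forests. By (2.1), the measure of $R_S$ is at most
$$s^s\,s^{j/2}\,(Cn^{-9})^{s/3}\le n^{-s}.$$
Lemma 2.2, with $b=\delta\log n$, completes the proof. ∎

The argument of Section 3 does not apply here. It needs fixed blocks that stay separated as $S$ varies, and we do not know how to extract such blocks from neighborliness alone.

## 5 Proof of Theorem 3

### 5.1 Distortion

The kernel of $A$ is uniformly distributed. So the columns of $AM$ have the same dependences, in law, as the vertices of a random projection of $MT$. Lemma 2.3 now gives the upper bound on $K_m$.

Conversely, let $M$ be as in the definition of $K_m$, scaled so that $\|M\|=1$. By (2.2) and Theorem 1,
$$\tfrac12\|M^{-1}\|^{-dn}\le\exp(Cn^2-cn^2\lambda).$$
This gives the lower bound.

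### 5.2 Conditioning

Take $A$ and $M$ as in Lemma 2.3, and let the rows of $\Pi$ be an orthonormal basis of the row space of $AM$. Then $\|\Pi z\|\ge\|AMz\|/\|AM\|$. Hence $\eta_m\ge\exp(-C\lambda\log2\lambda)$.

Conversely, let $\Pi$ attain $\eta=\eta_m\le1$. Every matrix at operator distance less than $\eta\sqrt n$ from $\sqrt n\,\Pi$ has columns with defect at most $m$. We estimate the Gaussian measure of this ball.

The operator-norm ball of radius $3\sqrt n$ about the origin has Gaussian measure at least $1/2$. Its volume is therefore at least $\frac12(2\pi)^{dn/2}$. Our ball has $(\eta/3)^{dn}$ times that volume, and the Gaussian density on it is at least $(2\pi)^{-dn/2}e^{-2dn}$. By Theorem 1,
$$\tfrac12\big(\eta/3e^2\big)^{dn}\le\exp(Cn^2-cn^2\lambda).$$
So $1/\eta_m\ge\exp(c\lambda-C)$. ∎

### 5.3 The Corollaries

For Corollary 1.2, note that $x'-x$ has sum zero and at most $(d-m)/2$ negative entries. Hence $\operatorname{var}(x'-x)\le d-m$, and Theorem 3 applies.

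For Corollary 1.1, apply Theorem 1 with $m=\lfloor\epsilon n\rfloor$ and $\epsilon$ small. The first assertion follows from Section 1.2, and its converse from Radon's theorem.

For the second assertion we use Shephard's form of the evenness condition [17]. A $k$-subset of $\{1,\dots,n\}$ is a face of $C(n,d')$ exactly when $k$ plus the number of its odd interior runs is at most $d'$.

For a uniform $k$-subset with $k/n\to x$, the number of odd runs divided by $n$ tends in probability to
$$\sum_{i\text{ odd}}(1-x)^2x^i=\frac{x(1-x)}{1+x}.$$
So the proportion of $k$-subsets that are faces tends to $1$ if $2x/(1+x)<\lim d'/n$. It tends to $0$ if the reverse inequality holds.

With $x=\rho\delta$, the inequality $2x/(1+x)<\delta$ is equivalent to $\rho<1/(2-\delta)$. Taking $d'=d-m$ proves the second assertion. Taking $d'=d$ and using the Upper Bound Theorem [17] proves its converse. ∎
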